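# The Untyped Explicit Definition $Qxywz = xz(yz)$ is Turing Complete and Has an Undecidable Word Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it can be to eliminate one short explicit definition in an untyped applicative language. Read in such a language, Hilbert's definition of the existential quantifier, with a free variable and with the ε-term as a functional argument, is the rule $Sxyz=xz(yz)$. Its normalization problem is decidable and, according to a recent preprint, so is its word problem. We show that one vacuous parameter destroys both properties. The terms built from the single symbol $Q$, defined by $Qxywz=xz(yz)$, represent all partial computable functions, independently of the order of rewriting. Normalization, termination, and convertibility of these terms are $\Sigma^0_1$-complete. For a single definition with at most two parameters and a definiens made of parameters only, we show that normalization is decidable. The case of three parameters remains open.

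## 1 Introduction

### 1.1 The Source of the Problem

Hilbert and Bernays [1939] remove quantifiers from proofs by means of the explicit definition
$$\exists v.\,A(v)\ \Leftrightarrow\ A(\varepsilon v.\,A(v)).$$
Wirth [2016] proved that this elimination is confluent and terminating. He stresses that a proof is needed, because an explicit definition of higher order need not be eliminable, and he calls for a study of such definitions.

The definition $Dx=xx$ shows that elimination can fail once types are dropped. This failure is easy to recognize, however. We ask whether the elimination of a single definition, of about the size of Hilbert's, can be undecidable.

Let $A$ have a free variable $z$, and write the ε-term as $f(z)$. If $f$ is treated as an argument of the quantifier, in the manner of [Escardó & Oliva, 2010], the definition becomes
$$\Sigma\,A\,f\,z\ =\ A\,z\,(f\,z).$$
Without types, this is the rule of the combinator $S$. If the list of free variables also contains a variable $w$ on which $A$ does not depend, we get $\Sigma\,A\,f\,w\,z=A\,z\,(f\,z)$. After renaming, this is
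$$Q\,x\,y\,w\,z\ =\ x\,z\,(y\,z). \tag{Q}$$

### 1.2 Subject Matter

A definition $Dx_1\cdots x_n=t$ is *proper* if $t$ is built from the parameters $x_1,\dots,x_n$ by application alone. The symbol $D$ is then a *proper combinator*. A proper definition has no recursion, no case distinction, no binder, and no auxiliary symbol.

We read (Q) from left to right, as a rewrite rule on the terms built from $Q$ alone. Our results are the following.

- Every partial computable function is represented by such a term. Where the function is defined, every order of rewriting yields its value. Where it is undefined, no order of rewriting reaches a normal form (Theorem 3.6).
- It is undecidable whether a given term has a normal form, whether it is terminating, and whether (Q) implies that it equals a certain fixed term (Theorem 3.7). In particular, the word problem of this one equation of nine letters is undecidable.
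- For a single proper combinator with at most two parameters, the existence of a normal form is decidable (Theorem 3.8).

The absence of types is essential. Our results do not affect Wirth's theorem on first-order formulas.

### 1.3 A Conflict with Craig's Theorem?

The usual way to prove a set of combinators Turing complete is to define $S$ and $K$ from it, where $Kxy=x$. By a theorem of Craig [Curry & Feys, 1958; Bellot, 1985], this is impossible for a single proper combinator. For $Q$ the obstacle is easy to see: rewriting never changes the rightmost symbol of a term, so $Mxy$ cannot reduce to $x$.

There is no conflict, because less than $K$ suffices. We can store an unknown function, but only at the price that it receives a superfluous argument whenever it is called. On numerals, however, we can define an exact $K$ by iteration. We insert this operator at each call, so that it swallows the superfluous argument. The stored function then behaves like the original, as far as numerical results are concerned.

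Several ingredients are classical: bracket abstraction in its form for partial application, the numerals of Church and Scott, and recursion by self-application. Replacing a missing $K$ by an operator that works on numerals only is familiar from the λI-calculus [Barendregt, 1984, Chapter 9]. Rebuilding a numeral by running it is the idea behind the storage operators of Krivine [1990]. Our contribution is to obtain such a discipline from (Q).

### 1.4 Alternative Proofs by Applying Earlier Results?

Two known results come close. Dauchet [1992] simulates a Turing machine by one rewrite rule, but the rule encodes the machine and uses pattern matching. There are also one-element bases of the λ-calculus, cf. [Fokker, 1992]. By Craig's theorem, none of them is a proper combinator.

For small proper combinators, the earlier results point toward decidability. Statman [1989] decided the word problem for $Lxy=x(yy)$. Waldmann [2000] decided normalization for $S$, and a recent preprint decides the word problem for $S$ [SWP, 2026]. Because of Waldmann's theorem, Wolfram's question [2021] whether $S$ is universal refers to non-terminating derivations. Our theorem uses the ordinary notion of computation, in which the result is the normal form. For the termination of other single combinators, see [Nakano & Iwami, 2024].

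We know of no published example of a single proper combinator with an undecidable word problem.

## 2 Background and Tools

### 2.1 Basic Notions and Notation

Fix a proper definition of a symbol $D$. Until §3.7, this is (Q). *Terms* are built from $D$ by application, which associates to the left. We write $\to$ for the rewrite relation and $\to^*$ for its reflexive transitive closure. A term is *terminating* if no infinite derivation starts from it. Two terms are *convertible* if their equality follows from the definition. The *word problem* asks whether two given terms are convertible.

A proper definition is an orthogonal, left-normal rewrite system. We therefore have the following standard facts; cf. [O'Donnell, 1977], [Klop, 1980; 1992], and [Terese, 2003, Chapter 4].

- **(F1)** The relation $\to$ is confluent.
- **(F2)** A term that has an innermost derivation to a normal form is terminating.
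- **(F3)** If some derivation from a term contracts the leftmost-outermost redex infinitely often, then the term has no normal form.
- **(F4)** If every parameter occurs in the definiens, then every term that has a normal form is terminating.

### 2.2 Values

A normal form for (Q) consists of $Q$ applied to at most three normal forms. The third argument is *vacuous*: the rule never uses it. Values are normal forms whose vacuous arguments have been forgotten.

Formally, $Q$ is a *value*, and if $a,b$ are values, then so are $Qa$, $Qab$, and $\langle a,b\rangle$. Values of the last kind are *pairs*. Let "$\cdot$" be the least partial operation on values with
$$Q\cdot z=Qz,\qquad (Qa)\cdot z=Qaz,\qquad (Qab)\cdot z=\langle a,b\rangle,\qquad \langle a,b\rangle\cdot z\simeq(a\cdot z)\cdot(b\cdot z).$$
Here $\simeq$ says that both sides are undefined, or both are defined and equal. The dot associates to the left, and an expression is defined only if all its parts are.

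The value of a term is given by $|Q|=Q$ and $|MN|\simeq|M|\cdot|N|$. Every normal form has a value. Two normal forms have the same value exactly if they agree up to vacuous arguments. Conversely, each value $v$ is the value of the normal form $\ulcorner v\urcorner$ in which all vacuous arguments are $Q$. If no pair occurs in $v$, then $\ulcorner v\urcorner$ is the only normal form with value $v$.

**Lemma 2.1.** *If $|M|$ is defined, then $M$ is terminating, and its normal form has the value $|M|$.*

**Proof of Lemma 2.1.** Let $A,Z$ be normal forms with $|A|\cdot|Z|=v$. By induction on the derivation of this equation, we show that $AZ$ has an innermost derivation to a normal form with value $v$.

If $|A|$ is not a pair, then $AZ$ is such a normal form already. Otherwise $A=QBCW$, and $AZ\to BZ(CZ)$ is an innermost step. We apply the induction hypothesis to $BZ$, to $CZ$, and to the application of their normal forms.

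By induction on $M$, it follows that $M$ has an innermost derivation to a normal form with value $|M|$. Termination follows from (F2). **Q.e.d. (Lemma 2.1)**

### 2.3 A Criterion for the Absence of Normal Forms

Since (Q) erases an argument, a term without a value may still have a normal form. We thus need a separate tool for computations that do not halt.

A value is *strict* if it has the form $\langle\langle\langle Q,a_1\rangle,a_2\rangle,a_3\rangle$. A *call* $(f;z)$ consists of two values. Its *result* is $f\cdot z$, if this is defined. The relation $\rhd$ on calls is given by:

1. $(\langle a,b\rangle;z)\rhd(a;z)$.
2. $(\langle a,b\rangle;z)\rhd(a\cdot z;\,b\cdot z)$, if $a\cdot z$ and $b\cdot z$ are defined.
3. $(\langle a,b\rangle;z)\rhd(b;z)$, if $a\cdot z$ is defined and strict.

A term *starts with* the call $(f;z)$ if it has the form $FZU_1\cdots U_j$ with $j\ge0$, $|F|=f$, and $|Z|=z$. The terms $U_i$ are arbitrary.

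**Lemma 2.2.** *A term that starts with the first call of an infinite $\rhd$-chain has no normal form.*

**Proof of Lemma 2.2.** Let $FZ\vec U$ start with $(\langle a,b\rangle;z)$. By Lemma 2.1,
$$FZ\vec U\ \to^*\ QABWZ\vec U\ \to\ AZ(BZ)\vec U,$$
where $|A|=a$ and $|B|=b$. The last step is leftmost-outermost. The resulting term starts with the successor of item 1, and also with that of item 2 if this item applies.

If item 3 applies, then $AZ$ reduces to a normal form $Q(Q(QQA_1W_1)A_2W_2)A_3W_3$. For $M:=BZ$ we have
$$\begin{aligned}
Q(Q(QQA_1W_1)A_2W_2)A_3W_3\,M&\to Q(QQA_1W_1)A_2W_2\,M\,(A_3M)\\
&\to QQA_1W_1\,M\,(A_2M)(A_3M)\\
&\to QM(A_1M)(A_2M)(A_3M)\\
&\to M(A_3M)(A_1M(A_3M)).
\end{aligned}$$
So $AZ(BZ)\vec U$ reduces to a term that starts with $(b;z)$.

An infinite chain thus yields a derivation with infinitely many leftmost-outermost steps, and (F3) applies. **Q.e.d. (Lemma 2.2)**

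## 3 The Concrete Simulation

### 3.1 Constants

For a pair $f=\langle a,b\rangle$ and any value $g$, set $\overline f:=Qab$ and $f\circ g:=\langle\overline f,g\rangle$. Then
$$\overline f\cdot z=f,\qquad (f\circ g)\cdot z\simeq f\cdot(g\cdot z).$$
Moreover, for any value $a$, set
$$P:=\langle Q,Q\rangle,\qquad R_a:=\langle Qa,P\rangle,\qquad S^\circ:=\langle P\circ Q,\,P\rangle.$$

**Lemma 3.1.** *For all values $a,b,z$:*

1. $P\cdot a=Qa(Qa)$, *and so* $P\cdot a\cdot z=\langle a,Qa\rangle$.
2. $R_a\cdot b=\langle a,b\rangle$.
3. $S^\circ\cdot a\cdot b=\langle a,b\rangle$.

**Proof of Lemma 3.1.** We have $P\cdot a=(Qa)\cdot(Qa)=Qa(Qa)$ and $R_a\cdot b=(Qab)\cdot(P\cdot b)=\langle a,b\rangle$. Furthermore,
$$S^\circ\cdot a=P\cdot(Qa)\cdot(P\cdot a)=\langle Qa,\,Q(Qa)\rangle.$$
Applied to $b$, this gives $(Qab)\cdot(Q(Qa)b)=\langle a,b\rangle$. **Q.e.d. (Lemma 3.1)**

Thus $S^\circ$ does the work of $S$. We next need constant functions, and constant functions that return these in turn. Call a value $v$ *admissible* if there is a value $X$ with $X\cdot y\cdot z=v$ for all values $y,z$.

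**Lemma 3.2.**

1. *If $s$ is a pair, then $\langle a,s\rangle$ is admissible. In particular, $R_a$ and $S^\circ$ are admissible.*
2. *For each admissible $v$ there is an admissible pair $k(v)$ with $k(v)\cdot z=v$ for all $z$.*
3. *If $f,g$ are admissible and $f\cdot g$ is defined, then $f\cdot g$ is admissible.*

**Proof of Lemma 3.2.** For item 1, the pair $h:=\langle\overline{R_a},\overline s\rangle$ satisfies $h\cdot z=R_a\cdot s=\langle a,s\rangle$. Take $X:=\overline h$.

For item 2, let $X$ witness that $v$ is admissible, and set $k(v):=\langle X,P\rangle$. Then $k(v)\cdot z=X\cdot z\cdot(P\cdot z)=v$, and $k(v)$ is admissible by item 1.

For item 3, the pair $h:=\langle k(f),k(g)\rangle$ satisfies $h\cdot z=f\cdot g$. Again take $X:=\overline h$. **Q.e.d. (Lemma 3.2)**

We fix one $k(v)$ for each admissible $v$, and write $k^j$ for the $j$-fold iteration of $k$.

### 3.2 Numerals

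Set $c:=\langle\langle P,P\rangle,P\rangle$. This value is admissible. From $\langle P,P\rangle\cdot X=\langle X,QX\rangle$ we get
$$c\cdot X\ \simeq\ X\cdot(P\cdot X)\cdot\bigl(QX(P\cdot X)\bigr). \tag{1}$$
In particular, $c\cdot k^2(b)=b$ for each admissible $b$.

The *numerals* and the successor are the admissible values
$$\underline 0:=k(c),\qquad \underline{m+1}:=\langle S^\circ,\underline m\rangle,\qquad \sigma:=R_{S^\circ}.$$
Then $\sigma\cdot\underline m=\underline{m+1}$. For every value $h$, Lemma 3.1 gives $\underline0\cdot h=c$ and $\underline{m+1}\cdot h=\langle h,\underline m\cdot h\rangle$. Hence
$$\underline0\cdot h\cdot z\simeq c\cdot z,\qquad \underline{m+1}\cdot h\cdot z\simeq(h\cdot z)\cdot(\underline m\cdot h\cdot z). \tag{2}$$

A numeral can be displayed without any vacuous argument. With $G:=QQ(QQ)$, define the pairwise distinct normal forms
$$H_0:=QG(QQG),\qquad H_{m+1}:=QQH_m.$$
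Their values contain no pair. Since $P\cdot Q=|G|$, equations (1) and (2) yield
$$\underline m\cdot Q\cdot Q=|H_m|. \tag{3}$$

**Lemma 3.3.**

1. *For all admissible $g,b$ there is a strict admissible value $\mathrm{It}(g,b)$ with*
$$\mathrm{It}(g,b)\cdot\underline m\ \simeq\ g\cdot(g\cdot\ldots(g\cdot b)\ldots)\qquad(m\text{ occurrences of }g).$$
2. *There is a strict admissible value $K_0$ with $K_0\cdot\underline m\cdot z=\underline m$ for all $m$ and all values $z$.*

**Proof of Lemma 3.3.** Set
$$\mathrm{It}(g,b):=\bigl\langle\,\langle\langle Q,k^4(b)\rangle,P\rangle,\ k^2(g)\bigr\rangle.$$
This value is strict, and it is admissible by Lemma 3.2(1). Its first component sends a value $n$ to $\langle n,k^3(b)\rangle$. Therefore
$$\mathrm{It}(g,b)\cdot n\ \simeq\ \langle n,k^3(b)\rangle\cdot k(g)\ \simeq\ n\cdot k(g)\cdot k^2(b).$$
Item 1 now follows from (2) and $c\cdot k^2(b)=b$.

For item 2, set $g:=R_{k(\sigma)}$ and $K_0:=\mathrm{It}(g,k(\underline0))$. If a value $x$ sends every $z$ to $\underline m$, then $g\cdot x=\langle k(\sigma),x\rangle$ sends every $z$ to $\underline{m+1}$. The claim follows from item 1 by induction on $m$. **Q.e.d. (Lemma 3.3)**

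### 3.3 A Substitute for $K$

By Lemma 3.1(1), $P$ resembles $K$, except that it returns $\langle a,Qa\rangle$ in place of $a$. On an argument $w$, this value computes $a\cdot w$ and then applies the result to the superfluous argument $Qaw$. We now use $K_0$ to swallow that argument.

For $r\ge0$ and any value $a$, define
$$K_{r+1}:=P\circ R_{\overline{K_r}},\qquad {\uparrow_{r+1}}a:=\bigl\langle K_r\circ a,\ Q(K_r\circ a)\bigr\rangle.$$
Each $K_r$ is an admissible pair. On numerals only, we also define ${\uparrow_0}\,\underline m:=\underline m$. An *$r$-copy* of $a$ is any value ${\uparrow_r^j}a$ with $j\ge0$. So an $r$-copy of an $r$-copy of $a$ is an $r$-copy of $a$.

**Lemma 3.4.**

1. *$K_r\cdot a\cdot z={\uparrow_r}a$ for all values $a,z$, where $a$ has to be a numeral if $r=0$.*
2. *Let $r\ge1$, let $a'$ be an $r$-copy of $a$, and let $w_1,\dots,w_r$ be values such that $f:=a\cdot w_1\cdots w_{r-1}$ is defined. Then $f':=a'\cdot w_1\cdots w_{r-1}$ is defined, and $(f';w_r)\rhd^*(f;w_r)$. If $f\cdot w_r$ is a numeral, then $f'\cdot w_r$ is the same numeral.*

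**Proof of Lemma 3.4.** For $r=0$, item 1 is Lemma 3.3(2). Moreover, $K_{r+1}\cdot a=P\cdot(K_r\circ a)$, so the other cases follow from Lemma 3.1(1).

By definition,
$$({\uparrow_{s+1}}a)\cdot w\ \simeq\ K_s\cdot(a\cdot w)\cdot\bigl(Q(K_s\circ a)w\bigr).$$
So item 1 yields
$$({\uparrow_{s+1}}a)\cdot w={\uparrow_s}(a\cdot w), \tag{4}$$
provided that $a\cdot w$ is defined and, in case of $s=0$, is a numeral.

For item 2, by induction on the number of arrows, it suffices to treat $a'={\uparrow_r}a$. Using (4) $r-1$ times, we get $f'={\uparrow_1}f$. The statement on numerals is then (4) with $s=0$. Finally,
$$({\uparrow_1}f;w_r)\ \rhd\ (K_0\circ f;w_r)\ \rhd\ (f;w_r).$$
The first step is item 1 in the definition of $\rhd$. The second is item 3, because $\overline{K_0}\cdot w_r=K_0$ is strict. **Q.e.d. (Lemma 3.4)**

### 3.4 Abstraction

A *template* is built with the dot from variables and admissible values. Fix $r\ge0$. For a template $E$ and a variable $x$, define the template $[x]E$ by
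$$[x]x:=\langle K_r,P\rangle,\qquad [x]y:=K_r\cdot y,\qquad [x]v:=k(v),\qquad [x](E_1\cdot E_2):=S^\circ\cdot([x]E_1)\cdot([x]E_2).$$
Here $y$ is a variable different from $x$, and $v$ is an admissible value. We write $\lambda_rx_1\ldots x_n.E$ for $[x_1]\cdots[x_n]E$.

Suppose that values are assigned to the variables of $E$; if $r=0$, these have to be numerals. An *instance* of $E$ results from replacing each occurrence of a variable with some $r$-copy of its value. Different occurrences may receive different copies.

**Lemma 3.5.** *Let the variables of $E$ be among the distinct variables $x_1,\dots,x_n$, with $n\ge1$. Then $e:=\lambda_rx_1\ldots x_n.E$ is defined and admissible. For each assignment $x_i\mapsto a_i$:*

1. *$f:=e\cdot a_1\cdots a_{n-1}$ is defined, and $f\cdot a_n\simeq E'$ for some instance $E'$ of $E$.*
2. *If $E=E_1\cdot E_2$, then $f=\langle f_1,f_2\rangle$, and we can take $E'=E_1'\cdot E_2'$ for instances $E_i'$ of $E_i$ with $f_i\cdot a_n\simeq E_i'$.*

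**Proof of Lemma 3.5.** We first treat a single abstraction.

*Claim:* Every instance of $[x]E$ is defined. If $f$ is its value and $a$ is assigned to $x$, then $f\cdot a\simeq E'$ for some instance $E'$ of $E$.

*Proof of Claim:* We use induction on $E$ and Lemma 3.4(1).

- If $E=x$, then $f\cdot a=K_r\cdot a\cdot(P\cdot a)={\uparrow_r}a$.
- If $E=y$, then $f=K_r\cdot b$ for an $r$-copy $b$ of the value of $y$, and $f\cdot a={\uparrow_r}b$.
- If $E=v$, then $f\cdot a=v$.
- If $E=E_1\cdot E_2$, the instances of $[x]E_1$ and $[x]E_2$ have values $f_1,f_2$ by the induction hypothesis. Then $f=\langle f_1,f_2\rangle$ by Lemma 3.1(3). So $f\cdot a\simeq(f_1\cdot a)\cdot(f_2\cdot a)$, and the induction hypothesis applies to both factors. *Q.e.d. (Claim)*

The template $[x_1]\cdots[x_n]E$ has no variables. It is defined by the Claim, and admissible by Lemma 3.2(3). Applying the Claim to $x_1,\dots,x_n$ in turn gives item 1. Its last case, for $x_n$, gives item 2. **Q.e.d. (Lemma 3.5)**

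### 3.5 Turing Completeness

Set $N_m:=\ulcorner\underline m\urcorner$. Since $N_{m+1}=Q\ulcorner S^\circ\urcorner N_mQ$, the term $N_m$ is computable from $m$.

**Theorem 3.6.** *Let $\varphi$ be a partial computable function of $\ell\ge1$ arguments. There is a normal form $F$ such that the following holds for all $n_1,\dots,n_\ell$ and for $T:=FN_{n_1}\cdots N_{n_\ell}$.*

1. *If $\varphi(n_1,\dots,n_\ell)=m$, then $T$ is terminating, and its normal form is $N_m$ up to vacuous arguments. Moreover, $TQQ$ is terminating, and its normal form is exactly $H_m$.*
2. *If $\varphi(n_1,\dots,n_\ell)$ is undefined, then neither $T$ nor $TQQ$ has a normal form.*

**Proof of Theorem 3.6.** We use a machine with counters $1,\dots,p$, where $p\ge\ell$, and with instructions $1,\dots,q$ of the following kinds:

- $\mathrm{inc}(j,i')$: increment counter $j$ and go to $i'$.
- $\mathrm{test}(j,i',i'')$: if counter $j$ is zero, go to $i'$; otherwise decrement it and go to $i''$.
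- $\mathrm{out}(i')$: emit a stroke and go to $i'$.
- $\mathrm{halt}$.

The machine starts at instruction 1 with the counters $(n_1,\dots,n_\ell,0,\dots,0)$. Take a counter machine for $\varphi$ [Minsky, 1967] and append a loop that empties the result counter into strokes. If $\varphi(n_1,\dots,n_\ell)=m$, this machine halts after emitting $m$ strokes. If $\varphi(n_1,\dots,n_\ell)$ is undefined, it runs forever and emits nothing.

Set $r:=q+p+2$. From now on, *copy* means $r$-copy. Take variables $\vec s=s_1,\dots,s_q$ and $\vec x=x_1,\dots,x_p$, and let $\vec z$ be the list $\vec s,\vec x,u,v$ of length $r$. A list after a dot stands for successive application. Let $\vec x[j:=E]$ be $\vec x$ with its $j$-th entry replaced by $E$. Define the admissible values
$$O:=\lambda_r\vec z.\ u\cdot\vec s\cdot\vec x\cdot u\cdot v,\qquad C_j:=\lambda_ry\,\vec z.\ v\cdot\vec s\cdot\vec x[j:=y]\cdot u\cdot v,\qquad I_i:=\lambda_r\vec z.\,E_i,$$
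where $E_i$ is given as follows.

| Instruction $i$ | Template $E_i$ |
|---|---|
| $\mathrm{inc}(j,i')$ | $s_{i'}\cdot\vec s\cdot\vec x[j:=(C_j\cdot x_j)]\cdot u\cdot v$ |
| $\mathrm{test}(j,i',i'')$ | $x_j\cdot\vec s\cdot\vec x\cdot s_{i'}\cdot s_{i''}$ |
| $\mathrm{out}(i')$ | $\sigma\cdot(s_{i'}\cdot\vec s\cdot\vec x\cdot u\cdot v)$ |
| $\mathrm{halt}$ | $\underline0$ |

By Lemma 3.5, $C_j\cdot b$ is defined for every value $b$. A *procedure* is a copy of $O$, of some $I_i$, or of some $C_j\cdot b$. Its *body* is the template under the respective $\lambda_r$. For a list $\vec w$ of $r$ values, we write $a[\vec w]$ for the call $(a\cdot w_1\cdots w_{r-1};\,w_r)$.

*Claim 1:* Let $a$ be a procedure and $\vec w$ any list of $r$ values. Then $a\cdot w_1\cdots w_{r-1}$ is defined. Moreover, under the assignment $\vec z\mapsto\vec w$ (and $y\mapsto b$), the body of $a$ has an instance $E'$ with these two properties:

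- If $E'$ evaluates to a numeral, then this numeral is the result of $a[\vec w]$.
- If $E'=E_1'\cdot E_2'$ and both factors are defined, then $a[\vec w]\rhd^+(E_1';E_2')$.

*Proof of Claim 1:* For $O$, $I_i$, and $C_j\cdot b$ themselves, this is Lemma 3.5 together with item 2 in the definition of $\rhd$. Lemma 3.4(2) transfers it to their copies. *Q.e.d. (Claim 1)*

The *$j$-codes* of $0$ are the copies of $O$. The $j$-codes of $n+1$ are the copies of the values $C_j\cdot b$, where $b$ is a $j$-code of $n$. Copies of $j$-codes of a number are again $j$-codes of that number.

A list $\vec w$ of $r$ values is a *state* for the counters $\vec d=(d_1,\dots,d_p)$ if $w_i$ is a copy of $I_i$ for $1\le i\le q$, and $w_{q+j}$ is a $j$-code of $d_j$ for $1\le j\le p$. Its last two entries are arbitrary. An *$(i,\vec d)$-call* is a call $a[\vec w]$, where $a$ is a copy of $I_i$ and $\vec w$ is a state for $\vec d$.

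We say that a call $\gamma$ *leads to* a call $\gamma'$ if $\gamma\rhd^+\gamma'$ and, whenever the result of $\gamma'$ is a numeral, $\gamma$ has the same result. This relation is transitive.

*Claim 2:* If an instruction inc or test takes the machine from $(i,\vec d)$ to $(i^*,\vec d^{\,*})$, then every $(i,\vec d)$-call leads to an $(i^*,\vec d^{\,*})$-call.

*Proof of Claim 2:* Suppose that the instance $E'$ of Claim 1 is a procedure $a'$ applied to $r$ defined arguments with the values $\vec w'$. Then both factors of $E'$ are defined, by Claim 1 for $a'$. Hence $a[\vec w]$ leads to $a'[\vec w']$. We use this observation in each case.

For $\mathrm{inc}(j,i')$, the procedure $a'$ is a copy of $I_{i'}$. The entry $w'_{q+j}$ is $C_j\cdot b$ for a $j$-code $b$ of $d_j$. Every other entry of $\vec w'$ is a copy of the respective entry of $\vec w$. So $a'[\vec w']$ is a call as required.

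For $\mathrm{test}(j,i',i'')$, the procedure $a'$ is a $j$-code of $d_j$. The list $\vec w'$ is a state for $\vec d$ whose last two entries are copies of $I_{i'}$ and $I_{i''}$. We apply the observation once more:

- If $d_j=0$, then $a'$ is a copy of $O$. So $a'[\vec w']$ leads to an $(i',\vec d)$-call.
- Otherwise $a'$ is a copy of $C_j\cdot b$ for a $j$-code $b$ of $d_j-1$. Its body puts a copy of $b$ into position $q+j$. So $a'[\vec w']$ leads to an $(i'',\vec d^{\,*})$-call. *Q.e.d. (Claim 2)*

*Claim 3:* If the machine halts from $(i,\vec d)$ after emitting $m$ further strokes, then every $(i,\vec d)$-call has the result $\underline m$.

*Proof of Claim 3:* We use induction on the length of the run. For halt, the result is $\underline0$ by Claim 1. For inc and test, we use Claim 2 and the induction hypothesis. For $\mathrm{out}(i')$, the instance of the body applies $\sigma$ to the result of an $(i',\vec d)$-call. That result is $\underline{m-1}$ by the induction hypothesis. So the instance evaluates to $\underline m$, and Claim 1 applies. *Q.e.d. (Claim 3)*

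It remains to start the machine. Set
$$e:=\lambda_0y_1\ldots y_\ell.\ \ I_1\cdot I_1\cdots I_q\cdot(\mathrm{It}(C_1,O)\cdot y_1)\cdots(\mathrm{It}(C_\ell,O)\cdot y_\ell)\cdot O\cdots O,$$
with $p-\ell+2$ final occurrences of $O$, and set $F:=\ulcorner e\urcorner$.

By Lemma 3.3(1), $\mathrm{It}(C_j,O)\cdot\underline n$ is a $j$-code of $n$. The only $0$-copy of a numeral is the numeral itself. So, by Lemma 3.5, the call
$$\gamma:=(e\cdot\underline{n_1}\cdots\underline{n_{\ell-1}};\ \underline{n_\ell})$$
leads to a call for the initial configuration of the machine.

If $\varphi(n_1,\dots,n_\ell)=m$, then $|T|=\underline m$ by Claim 3, and $|TQQ|=|H_m|$ by (3). Item 1 follows from Lemma 2.1, because $|H_m|$ contains no pair.

Otherwise the machine executes inc and test forever. By Claim 2, an infinite $\rhd$-chain begins at $\gamma$. Both $T$ and $TQQ$ start with $\gamma$, so item 2 follows from Lemma 2.2. **Q.e.d. (Theorem 3.6)**

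The proof uses only the values of the inputs. Their vacuous arguments are therefore irrelevant, and the normal form of $T$ can serve as an input to a further computation.

### 3.6 Undecidability

**Theorem 3.7.** *For terms built from $Q$ alone, each of the following properties is $\Sigma^0_1$-complete:*

1. *having a normal form;*
2. *being terminating;*
3. *being convertible to the fixed normal form $H_0$.*

*In particular, the word problem of the equation $Qxywz=xz(yz)$ is undecidable. Moreover, no decidable set contains all terminating terms with normal form $H_0$ and excludes all terms without a normal form.*

**Proof of Theorem 3.7.** Properties 1 and 3 are $\Sigma^0_1$ by their definitions. So is property 2, because a terminating term has a finite derivation tree by König's Lemma.

Let $\varphi$ have the value $0$ on a $\Sigma^0_1$-complete set $B$, and be undefined elsewhere. Take $F$ from Theorem 3.6. The term $T_n:=FN_nQQ$ is computable from $n$.

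If $n\in B$, then $T_n$ is terminating with normal form $H_0$, and so it has all three properties. If $n\notin B$, then $T_n$ has no normal form. It is then not terminating, and by (F1) it is not convertible to $H_0$. Thus $n\mapsto T_n$ reduces $B$ to each of the three properties, and to any separating set as in the last statement. **Q.e.d. (Theorem 3.7)**

### 3.7 On the Number of Parameters

The number four in (Q) exceeds the least possible number of parameters for undecidable normalization by at most one.

**Theorem 3.8.** *Fix a proper definition of a symbol $D$ with one or two parameters. Then it is decidable whether a given term built from $D$ alone has a normal form.*

**Proof of Theorem 3.8.** Let $t$ be the definiens. If no parameter occurs twice in $t$, every step shortens the term, and all terms have normal forms. So assume that some parameter occurs twice. Then $t$ is an application, and no application reduces to the term $D$.

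With one parameter, every application contains a redex, and only $D$ has a normal form. Now let the definition be $Dxy=t$. The normal forms are $D,\ DD,\ D(DD),\dots$, and we identify them with $0,1,2,\dots$.

*Case 1: Both parameters occur in $t$.* Let $a*b$ be the normal form of $ab$, if there is one. By (F1) and (F4), a term has a normal form exactly if its bottom-up evaluation with $*$ is defined. So it suffices to show that the domain of $*$ is decidable.

We have $0*b=b+1$, and $(a+1)*b$ is the result of evaluating $t$ at $(a,b)$. No step decreases the number of occurrences of $D$. Hence $a*b\ge a+b+1$ whenever $a*b$ is defined.

Suppose that $a*b$ is defined, $a'\le a$, and $b'\le b$. We show that $a'*b'$ is defined and at most $a*b$, by induction on the length of a longest derivation from $ab$. For $a'=0$, this follows from the inequality just stated. Let $a'>0$. Every application of normal forms that arises in evaluating $t$ at $(a-1,b)$ is a subterm of a term obtained from $ab$ in at least one step. So the induction hypothesis covers it. By a side induction, each subterm of $t$ is therefore defined at $(a'-1,b')$, with a result at most that at $(a-1,b)$. For $t$ itself, this is the assertion.

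The domain of $*$ is thus downward closed in $\mathbb N^2$. By Dickson's Lemma, its complement has finitely many minimal elements. Hence it is decidable.

*Case 2: Only one parameter $z\in\{x,y\}$ occurs in $t$.* Write $t=z\,u_1\cdots u_j$ with $j\ge1$, and let $t[C]$ be $t$ with $C$ in place of $z$. Call a term *head normalizing* if it reduces to $D$ or to a term $DN$. Terms with a normal form are head normalizing. By (F1), both properties are invariant under conversion.

The term $DN$ is head normalizing, and it has a normal form exactly if $N$ has one. It remains to treat $MN$ for an application $M$. A derivation of such a term to the form $DN'$ must contain a step at the root. Before the first such step, $M$ has been reduced to some $DA$. The step yields $t[A]$ if $z=x$, and $t[N'']$ for a reduct $N''$ of $N$ if $z=y$. Induction on the length of derivations now gives the following.

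- Let $j\ge2$. Each $t[C]$ again has an application as its left factor. So no $t[C]$ is head normalizing, and neither is $MN$.
- Let $j=1$ and $z=y$. If $C$ is an application, then so are $u_1[C]$ and all its reducts. Hence $t[C]$ is head normalizing only for $C=D$. Thus $MN$ is head normalizing exactly if $M$ is head normalizing and $N=D$.
- Let $j=1$ and $z=x$. If $t[C]$ is head normalizing, then either $C=D$, or $C\to^*DA$ and $t[A]$ is head normalizing by a shorter derivation. So $C$ has a normal form. Conversely, if $C$ has a normal form, then $t[C]\to^*t[D]$, because $t[DA]\to t[A]$. Thus $MN$ is head normalizing exactly if $M$ has a normal form.

In the last two cases, a head normalizing term $MN$ reduces to the fixed term $t[D]=D\,u_1[D]$. So it has a normal form exactly if $t[D]$ has one, which is a fixed truth value. Both properties are therefore decidable by simultaneous recursion on terms. **Q.e.d. (Theorem 3.8)**

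## 4 Conclusion

By Theorems 3.6 and 3.7, the elimination of the single untyped definition $Qxywz=xz(yz)$ can carry out every computation, and its equational consequences are undecidable. This definition differs from that of $S$ only by a parameter that does not occur in the definiens. So there is no decision procedure for normalization or convertibility that extends from $S$ to all single proper combinators, even to those with the same definiens.

Two questions remain open here. First, is there a proper combinator with three parameters whose normalization problem is undecidable? Theorems 3.7 and 3.8 leave only this number unsettled. Second, what happens if the vacuous parameter is inserted into $S$ at one of the other three places? Our proof relies on the fact that $Qab$ is a constant function returning $\langle a,b\rangle$, and this depends on the place we have chosen.

## References

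[Barendregt, 1984] H. P. Barendregt. *The Lambda Calculus: Its Syntax and Semantics.* Revised edition, North-Holland.

[Bellot, 1985] P. Bellot. A new proof for Craig's theorem. *J. Symbolic Logic* 50:395–396.

[Curry & Feys, 1958] H. B. Curry and R. Feys. *Combinatory Logic, Vol. I.* With two sections by W. Craig. North-Holland.

[Dauchet, 1992] M. Dauchet. Simulation of Turing machines by a regular rewrite rule. *Theoretical Computer Sci.* 103:409–420.

[Escardó & Oliva, 2010] M. Escardó and P. Oliva. Selection functions, bar recursion and backward induction. *Math. Structures in Computer Sci.* 20.

[Fokker, 1992] J. Fokker. The systematic construction of a one-combinator basis for lambda-terms. *Formal Aspects of Computing* 4.

[Hilbert & Bernays, 1939] D. Hilbert and P. Bernays. *Grundlagen der Mathematik II.* Springer.

[Klop, 1980] J. W. Klop. *Combinatory Reduction Systems.* PhD thesis, Utrecht. Mathematical Centre Tracts 127.

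[Klop, 1992] J. W. Klop. Term rewriting systems. In *Handbook of Logic in Computer Science*, Vol. 2, pp. 1–116. Oxford Univ. Press.

[Krivine, 1990] J.-L. Krivine. Opérateurs de mise en mémoire et traduction de Gödel. *Archive for Math. Logic* 30.

[Minsky, 1967] M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall.

[Nakano & Iwami, 2024] K. Nakano and M. Iwami. Disproving termination of non-erasing sole combinatory calculus with tree automata. CIAA 2024. Full version: arXiv:2406.14305.

[O'Donnell, 1977] M. J. O'Donnell. *Computing in Systems Described by Equations.* LNCS 58, Springer.

[Statman, 1989] R. Statman. The word problem for Smullyan's lark combinator is decidable. *J. Symbolic Computation* 7.

[SWP, 2026] *The word problem for the S combinator is decidable.* Preprint, arXiv:2612.37850.

[Terese, 2003] Terese. *Term Rewriting Systems.* Cambridge Univ. Press.

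[Waldmann, 2000] J. Waldmann. The combinator S. *Information and Computation* 159:2–21.

[Wirth, 2016] C.-P. Wirth. The explicit definition of quantifiers via Hilbert's ε is confluent and terminating. arXiv:1611.06389.

[Wolfram, 2021] S. Wolfram. *Combinators: A Centennial View.* Wolfram Media.
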